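\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\minrank}{\operatorname{minrank}}
\newcommand{\Span}{\operatorname{Span}}

\title{Optimal Partial Matrix Multiplication\\ Can Require Any Number Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

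\begin{document}
\maketitle

\begin{abstract}
Some recent fast matrix multiplication schemes have complex or irrational coefficients and are not equivalent to any real or rational scheme. This does not show that such coefficients are necessary, since an unrelated scheme of the same length might avoid them. We prove that they can be necessary for partial matrix multiplication in the sense of Sch\"onhage, where prescribed entries of the two input matrices are zero. From any system of polynomial equations with integer coefficients, we construct in polynomial time a zero pattern and a number $r$ with the following property. Over every integral domain, the product has an exact bilinear scheme with $r$ multiplications if and only if the system has a solution.

Consequently, some partial matrix products have smaller rank over $\Q[i]$ than over $\R$, and for every number field there is a partial product all of whose optimal complex schemes need a copy of that field. Deciding whether a partial product has rank at most $r$ is $\exists\R$-complete over the reals and undecidable over the integers. We do not settle whether the real and complex ranks can differ for full matrices.
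\end{abstract}

\section{Introduction}
\subsection{Background}
Strassen's algorithm~\cite{Strassen} has coefficients $0$ and $\pm1$, so it runs over any ring. Newer schemes are less portable. Kaporin~\cite{Kaporin} and AlphaEvolve~\cite{AlphaEvolve} multiply $4\times4$ matrices with $48$ multiplications and complex coefficients. Dumas, Pernet, and Sedoglavic~\cite{DPS} converted the second of these schemes into a rational one by a De Groote action, that is, by a symmetry of the matrix multiplication tensor.

Moran, Schwartz, and Yuan~\cite{MSY} made this conversion systematic for quadratic extensions. They also showed that it can fail: Kaporin's scheme has no real equivalent, a scheme of Smirnov over $\Q[\sqrt{161}]$ has no rational equivalent, and several schemes over $\Z[1/2]$ have no integer equivalent. Each of these statements concerns a single orbit. An algorithm designer would accept any scheme of the same length over the smaller ring (see~\cite[Section 7.4]{Perminov}). The underlying question is therefore whether complex or irrational coefficients ever reduce the number of multiplications that a matrix product needs.

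The exponent $\omega$ cannot detect such a difference, since it is invariant under field extensions~\cite{Schonhage,BCS}. The question is one about exact ranks, and few of these are known. To our knowledge, no matrix product, full or partial, has been shown to have different ranks over $\R$ and $\C$.

Much more is known for arbitrary tensors. H\aa stad~\cite{Hastad} proved that tensor rank is NP-hard. Schaefer and \v{S}tefankovi\v{c}~\cite{SS} over fields, and Shitov~\cite{Shitov} over integral domains, proved that it is as hard as solving polynomial equations. Shitov's proof uses a construction of Derksen~\cite{Derksen} and writes the equations into one slice of the tensor. These reductions do not produce matrix products, in which every slice is a partial permutation matrix and the monomials are dictated by the row-by-column rule.

\subsection{Our Contribution}
We answer the question for \emph{partial} matrix multiplication~\cite{BCRL,Schonhage}. Here a pattern $\Pi$ prescribes which entries of $A$ and $B$ are zero, the other entries are independent variables, and all of $AB$ is to be computed. Let $\rank_R(\Pi)$ be the least number of multiplications in an exact bilinear scheme with coefficients in the ring $R$. Our main result says that the positions of the zeros can impose any polynomial condition on $R$.

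\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that converts a finite system $\Phi$ of polynomial equations with integer coefficients into a pattern $\Pi$ and an integer $r$ such that, for every integral domain $R$,
\[
\rank_R(\Pi)\ge r,\quad\text{with equality if and only if $\Phi$ has a solution in $R$.}
\]
\end{theorem}

For the equation $\xi^2+1=0$, we obtain a product of two sparse matrices that takes fewer multiplications over $\Q[i]$ than over $\R$. The lower bound holds for all real schemes, in every orbit. Section~\ref{sec:app} derives the analogous statement for every number field, shows that the gap between the real and complex ranks is unbounded, and determines the complexity of finding the optimal number of multiplications.

The main step is an exact formula, valid over every field, for the ranks of a family of patterns (Theorem~\ref{thm:formula}). These patterns contain many incomplete $2\times2$ products. Strassen's algorithm handles each of them with five multiplications and one correction term. All the corrections go to the same output, so their total cost is the rank of a matrix, and some entries of this matrix can be chosen freely. Minimizing its rank is the minrank problem of index coding. Most of our work goes into proving that no scheme of any other form does better.

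The lower bound uses the substitution method (see~\cite{BCS}). It also counts dimensions of spaces of coordinate-wise products, as do the recent bounds of Shitov and Yang for thin formats (see~\cite{Yang}). We encode equations by von Staudt's point-line constructions, as in Mn\"ev's theorem~\cite{Mnev}. To pass from fields to integral domains we use the rigidity of a rank-three solution under rank-one changes, an idea that also appears in~\cite[Lemma 13]{Shitov}.

Our patterns are large and specially designed. The results concern exact rank, and they imply nothing about border rank or about products of full matrices.

\section{Preliminary}
\subsection{Notations}
Rings are commutative with identity, and $\F$ denotes a field. For a finite set $T$ and $\alpha,\beta\in\F^T$, we write $\alpha\beta$ for the Hadamard (coordinate-wise) product. For subspaces $\cE,\cE'\subseteq\F^T$, the space $\cE\cE'$ is spanned by the products of their elements. Orthogonality refers to the bilinear form $\sum_t\alpha(t)\beta(t)$, and
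\[
\langle\alpha,\beta,\gamma\rangle=\sum_{t\in T}\alpha(t)\beta(t)\gamma(t).
\]
The \emph{support} of a subspace is the union of the supports of its elements. If $\F$ is infinite, a single element attains this support.

An \emph{information set} of $\cE\subseteq\F^T$ is a set $K\subseteq T$ such that the restriction $\cE\to\F^K$ is bijective. Equivalently, the coordinates in $K$ form a basis of $\cE^*$. Every set on which restriction is injective contains an information set. By basis exchange, any two information sets are joined by a sequence of information sets in which consecutive members differ in one element.

\subsection{The Partial Matrix Multiplication Tensor and Encoding Matrices}
A scheme of length $r$ over $R$ for a pattern $\Pi$ is a triple of encoding matrices $U,V,W$ over $R$, each with $r$ rows, such that
\[
\operatorname{vec}(AB)=W^T\big((U\operatorname{vec}A)\odot(V\operatorname{vec}B)\big)
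\]
as polynomials. Here $\odot$ is the Hadamard product, and $\operatorname{vec}$ lists the entries that are not identically zero.

Each variable of $A$ labels a column of $U$, each variable of $B$ labels a column of $V$, and each nonzero entry $c_{ij}$ of $AB$ labels a column of $W$. We call these columns the \emph{left}, \emph{right}, and \emph{output vectors}. Once a scheme is fixed, we denote each vector by its label. The Brent equations then take the following form.

\begin{proposition}\label{prop:brent}
Let $\alpha,\beta,\gamma$ be a left, a right, and an output vector of a scheme. Then $\langle\alpha,\beta,\gamma\rangle=1$ if the product of the variables $\alpha$ and $\beta$ occurs in the output $\gamma$, and $\langle\alpha,\beta,\gamma\rangle=0$ otherwise.
\end{proposition}

A monomial occurs in at most one output, so over a field the output vectors are linearly independent.

\subsection{Minrank}
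A \emph{constraint system} $H$ consists of a finite set $G$ and a nonempty list of constraints $(h,I)$ with $h\in I\subseteq G$. A subspace $Z\subseteq\F^G$ \emph{satisfies} $(h,I)$ if it contains a vector $z$ with $z_h=1$ and with support inside $I$. Let $\eps_g\in Z^*$ be the $g$-th coordinate functional. By duality,
\begin{equation}\label{eq:dual}
Z\text{ satisfies }(h,I)\iff \eps_h\notin\Span\{\eps_g:g\notin I\}.
\end{equation}
We call $Z$ \emph{feasible} if it satisfies all the constraints. The least dimension of a feasible subspace is $\minrank_\F(H)$, and it is at most $|G|$.

This parameter goes back to Haemers~\cite{Haemers} and measures the length of linear index codes~\cite{BBJK}. Its NP-hardness and its relation to matroid representation are known from~\cite{Peeters,ESG}. We prove below what we need about it.

\section{Results}
In Section~\ref{sec:pattern} we define the patterns, state the rank formula, and give the scheme that attains it. Sections~\ref{sec:extract} and~\ref{sec:feasible} prove the matching lower bound. Section~\ref{sec:equations} encodes polynomial equations and proves Theorem~\ref{thm:main} for fields. Section~\ref{sec:int} extends it to integral domains.

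\subsection{The Pattern and a Fast Scheme}\label{sec:pattern}
Let $H$ be a constraint system and let $M\ge1$. Let $N$ be a set containing $M$ copies of each constraint, and write $(h(\nu),I(\nu))$ for the constraint of which $\nu\in N$ is a copy.

We define the pattern $\Pi(H,M)$ as follows. The rows of $A$ and the columns of $B$ are indexed by $\{0\}\sqcup N$, and the inner index runs over $N\sqcup G$. For $\nu\in N$, the nonzero entries are
\begin{align*}
A(\nu,\nu)&=a_\nu, & A(0,\nu)&=a'_\nu, & A(\nu,g)&=u_{\nu g}\quad(g\in I(\nu)),\\
B(\nu,0)&=b_\nu, & B(\nu,\nu)&=b'_\nu, & B(g,0)&=y_g\quad(g\in G),\qquad B(h(\nu),\nu)=y'_\nu .
\end{align*}
The nonzero entries of $AB$ are
\begin{equation}\label{eq:outputs}
\begin{aligned}
c_{00}&=\sum_{\nu\in N}a'_\nu b_\nu, &\qquad c_{0\nu}&=a'_\nu b'_\nu,\\
c_{\nu0}&=a_\nu b_\nu+\sum_{g\in I(\nu)}u_{\nu g}y_g, & c_{\nu\nu}&=a_\nu b'_\nu+u_{\nu,h(\nu)}y'_\nu,\\
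&& c_{\mu\nu}&=u_{\mu,h(\nu)}y'_\nu\quad(\mu\in N\setminus\{\nu\},\ h(\nu)\in I(\mu)).
\end{aligned}
\end{equation}
Let $n_A=2|N|+\sum_\nu|I(\nu)|$ be the number of variables of $A$. Let $k$ be the number of nonzero outputs outside column $0$, and put
\[
r_0=n_A+k .
\]
The classical algorithm uses $r_0+|N|$ multiplications.

\begin{theorem}\label{thm:formula}
If $M>400|G|^2+9|G|$, then over every field $\F$,
\[
\rank_\F\big(\Pi(H,M)\big)=r_0+\minrank_\F(H).
\]
\end{theorem}

We begin with the upper bound, which holds over any ring and for any $M$.

\begin{lemma}\label{lem:upper}
Let $R$ be a ring, and let $\eps_g\in R^\rho$ for $g\in G$. Suppose that for each constraint $(h,I)$ there is a linear form $\varphi$ on $R^\rho$ with $\varphi(\eps_h)=1$ and $\varphi(\eps_g)=0$ for all $g\notin I$. Then $\rank_R(\Pi(H,M))\le r_0+\rho$.
\end{lemma}
\begin{proof}
For $\nu\in N$, let $\varphi_\nu$ be the form of its constraint. Put $\lambda_{\nu g}=\varphi_\nu(\eps_g)$, $\eta_\nu=\sum_g\lambda_{\nu g}y_g$, and $u_\nu=u_{\nu,h(\nu)}$. For each $\nu$ we compute the following five products, written without the subscript $\nu$. Up to signs, they come from Winograd's form of Strassen's algorithm (see~\cite{Probert}).
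\begin{align*}
m_1&=(u+a'-a)(b+b'+\eta), & m_2&=(a-a')(b+\eta), & m_3&=(a-u)(b+b'),\\
m_4&=a'b', & m_5&=u(b+b'+\eta+y').
\end{align*}
Expanding them gives
\begin{align*}
c_{0\nu}&=m_4, & ab+u\eta&=m_1+m_2+m_3-m_4,\\
c_{\nu\nu}&=m_4+m_5-m_1-m_2, & a'b&=m_1+m_3-m_4-(u+a'-a)\eta .
\end{align*}
Since $\lambda_{\nu,h(\nu)}=1$ and $\lambda_{\nu g}=0$ for $g\notin I(\nu)$,
\[
c_{\nu0}=(a_\nu b_\nu+u_\nu\eta_\nu)+\sum_{g\in I(\nu)\setminus\{h(\nu)\}}(u_{\nu g}-\lambda_{\nu g}u_\nu)\,y_g .
\]
This takes $|I(\nu)|-1$ further products. Each of the $k-2|N|$ outputs in the last line of \eqref{eq:outputs} takes one product. So far the count is
\[
5|N|+\sum_\nu\big(|I(\nu)|-1\big)+k-2|N|=r_0 .
\]
To obtain $c_{00}$ we need only the sum of the correction terms,
\[
\sum_\nu(u_\nu+a'_\nu-a_\nu)\eta_\nu=\sum_{i=1}^{\rho}\Big(\sum_\nu\varphi_{\nu,i}\,(u_\nu+a'_\nu-a_\nu)\Big)\Big(\sum_g\eps_{g,i}\,y_g\Big),
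\]
where $\varphi_{\nu,i}$ and $\eps_{g,i}$ denote coordinates. This takes $\rho$ products.
\end{proof}

\subsection{From a Scheme to a Subspace}\label{sec:extract}
Fix an arbitrary scheme for $\Pi(H,M)$ over a field $\F$, and write its length as $r=r_0+s$. From now on the symbols in \eqref{eq:outputs} denote vectors in $\F^r$. Let $\cA$ be the span of the left vectors. Let $\cC$ be the span of the $k$ output vectors outside column $0$.

Choose an information set $K$ of $\cC$, so that $|K|=k$. There are unique vectors
\[
x\in c_{00}+\cC,\qquad v_\mu\in c_{\mu0}+\cC\quad(\mu\in N)
\]
that vanish on $K$. Define
\begin{align*}
Z_K&=\Span\big\{(y_g(t))_{g\in G}\ :\ x(t)\ne0\big\}\subseteq\F^G,\\
\cS_K&=\{\sigma\in\F^r:\ \sigma\perp\cA,\ \sigma|_K=0\}.
\end{align*}
The variables $b_\nu$ and $y_g$ occur only in outputs of column $0$. Hence Proposition~\ref{prop:brent} gives the following property.
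\begin{itemize}
\item[(P1)] The products $xb_\mu$, $v_\mu b_\mu$, and $v_\mu y_g$ with $g\in I(\mu)$ form a dual family to the left vectors $a'_\mu$, $a_\mu$, and $u_{\mu g}$, respectively. Every other product of one of $x,v_\mu$ with one of $b_\nu,y_g$ lies in $\cS_K$.
\end{itemize}

\begin{lemma}\label{lem:slack}
The left vectors are linearly independent on the complement of $K$. Moreover, $\dim\cS_K=s$ and $\dim Z_K\le s$. In particular $s\ge0$.
\end{lemma}
\begin{proof}
The dual family in (P1) vanishes on $K$, which gives the independence. Thus $\dim\cS_K=r-k-n_A=s$. The matrix $(x(t)y_g(t))_{t,g}$ has row space $Z_K$, and its columns lie in $\cS_K$ by (P1).
\end{proof}

The heart of the lower bound is the following theorem.

\begin{theorem}\label{thm:feasible}
If $M>400s^2+9s$, then $Z_K$ is feasible for every information set $K$ of $\cC$.
\end{theorem}

\subsection{Feasibility of the Subspace}\label{sec:feasible}
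Condition \eqref{eq:dual} is unchanged by a field extension, so we may assume that $\F$ is infinite. Fix a constraint $(h,I)$, and let $L\subseteq N$ be the set of its $M$ copies.

Let $\cC_0$ be the span of the output vectors outside column $0$ other than the $c_{\nu\nu}$ with $\nu\in L$. Choose an information set $K_0\subseteq K$ of $\cC_0$, so that $|K_0|=k-M$. For $\nu\in L$, let $w_\nu\in c_{\nu\nu}+\cC_0$ be the vector that vanishes on $K_0$.

Every product below has a factor in the span of $x$, the $v_\mu$, and the $w_\nu$, and all these vectors vanish on $K_0$. We may therefore restrict all vectors to
\[
T=\{1,\dots,r\}\setminus K_0,\qquad |T|=n_A+M+s,
\]
and take orthogonal complements in $\F^T$. Let $\cB,\cB',\cY',\cW$ be the spans of the vectors $b_\nu$, $b'_\nu$, $y'_\nu$, $w_\nu$ with $\nu\in L$, respectively. Let $\cA_0$ be the span of the left vectors other than $a_\nu,a'_\nu$ with $\nu\in L$, and let $\cS=\cA^\perp$. By Lemma~\ref{lem:slack},
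\[
\dim\cA_0=n_A-2M,\qquad \dim\cS=M+s .
\]
We read three more properties from \eqref{eq:outputs} and Proposition~\ref{prop:brent}.
\begin{itemize}
\item[(P2)] $b_\mu\cW\subseteq\cS$ and $y_g\cW\subseteq\cS$ for all $\mu\in N$ and $g\in G$.
\item[(P3)] Let $\gamma$ be in the span of $x$, the $v_\mu$, and $\cW$. Then $\gamma(\cB+\cB')\subseteq\cA_0^\perp$, and $\gamma\cY'$ is orthogonal to every left vector that is not of the form $u_{\mu h}$.
\item[(P4)] For $\mu,\nu\in L$ we have $\langle a_\nu,b'_\nu,w_\mu\rangle=\langle u_{\nu h},y'_\nu,w_\mu\rangle=\delta_{\mu\nu}$, and $\langle a_\nu,b'_{\nu'},w_\mu\rangle=0$ whenever $\nu'\ne\nu$.
\end{itemize}
By (P1), (P2), and (P4), $\dim\cB=\dim\cW=M$ and $\dim(\cB+\cB')=2M$.

The proof of Theorem~\ref{thm:feasible} rests on two lemmas. The first shows that multiplying $\cB$ by one suitable vector of $\cW$ already fills most of $\cS$.

\begin{lemma}\label{lem:support}
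Let $\cW'\subseteq\cW$ be a subspace of codimension $q$ with support $\Sigma$, and let $\bar w\in\cW'$ have support $\Sigma$. Then:
\begin{enumerate}
\item[(i)] $\dim\bar w\cB\ge M-s-2q$;
\item[(ii)] the space $\cE=\{\sigma\in\cA_0^\perp:\sigma|_\Sigma=0\}$ has dimension at most $2s+4q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa$ be the dimension of the kernel of the restriction $\cB+\cB'\to\F^\Sigma$. Choose $K_1\subseteq\Sigma$ of size $2M-\kappa$ such that $\cB+\cB'\to\F^{K_1}$ is onto. Any vector can then be made to vanish on $K_1$ by adding an element of $\cB+\cB'$.

Modify each $y'_\nu$, $\nu\in L$, in this way. By (P3), the equations $\langle u_{\nu h},y'_\nu,w_\mu\rangle=\delta_{\mu\nu}$ still hold for the modified vectors. Hence $\cW$ restricts injectively to $T\setminus K_1$, and $\cW'$ restricts injectively to $\Sigma\setminus K_1$. Choose an information set of $\cW'$ inside $\Sigma\setminus K_1$, and extend it to an information set $K_2\subseteq T\setminus K_1$ of $\cW$. Then $|K_2|=M$ and $|K_2\setminus\Sigma|\le q$.

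Next consider the products in (P1) that are dual to the left vectors spanning $\cA_0$. In each of them, add an element of $\cW$ to the first factor so that it vanishes on $K_2$, and add an element of $\cB+\cB'$ to the second factor so that it vanishes on $K_1$. By (P2) and (P3), the pairings with $\cA_0$ do not change. We obtain a dual family that vanishes on $K_1\cup K_2$, so $\cA_0$ restricts injectively to $T\setminus(K_1\cup K_2)$. The vectors of $\cA_0^\perp$ that vanish on $K_1\cup K_2$ therefore form a space of dimension
\[
|T|-(2M-\kappa)-M-(n_A-2M)=s+\kappa .
\]
At most $q$ elements of $K_1\cup K_2$ lie outside $\Sigma$, and thus
\begin{equation}\label{eq:E}
\dim\cE\le s+\kappa+q .
\end{equation}

Let $\cB_0=\{\beta\in\cB:\beta|_\Sigma=0\}$ and $\kappa_0=\dim\cB_0$. We claim that $\kappa\le\kappa_0+q$. Suppose that $\beta+\sum_\nu\theta_\nu b'_\nu$ vanishes on $\Sigma$, where $\beta\in\cB$. Pair this vector with $a_\nu$ and with an element $\sum_\mu\tau_\mu w_\mu$ of $\cW'$. By (P2) and (P4), $\theta_\nu\tau_\nu=0$. There are at most $q$ indices $\nu$ for which $\tau_\nu$ vanishes on all of $\cW'$, and $\theta$ is supported on these indices. This proves the claim.

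Finally, put $\bar v=\sum_{\nu\in L}v_\nu$. By (P1), the map $(\beta_1,\beta_2)\mapsto x\beta_1+\bar v\beta_2$ is injective on $\cB\times\cB$. By (P3), it sends $\cB_0\times\cB_0$ into $\cE$. Together with \eqref{eq:E}, this gives
\[
2\kappa_0\le\dim\cE\le s+\kappa_0+2q .
\]
Hence $\kappa_0\le s+2q$, and (ii) follows. So does (i), because $\dim\bar w\cB=M-\kappa_0$.
\end{proof}

\begin{lemma}\label{lem:violated}
If $Z_K$ does not satisfy $(h,I)$, then $\dim y_h\cW\le9s$.
\end{lemma}
\begin{proof}
We first prove a general bound. Let $\eta$ be in the span of the $y_g$, and let $\gamma$ be in the span of $x$ and the $v_\mu$. We claim that
\begin{equation}\label{eq:general}
\gamma\eta=0\ \text{ and }\ \dim\gamma\cB\ge M-e\quad\Longrightarrow\quad\dim\eta\cW\le4s+e .
\end{equation}
Apply Lemma~\ref{lem:support} with $\cW'=\cW$. By (P2), both $\bar w\cB$ and $\eta\cW$ lie in $\cS$. By part (i), $\bar w\cB$ has codimension at most $2s$ in $\cS$. So the space
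\[
\cB_1=\{\beta\in\cB:\bar w\beta\in\eta\cW\}
\]
has dimension at least $\dim\eta\cW-2s$. Since $\gamma\eta=0$, every $\beta\in\cB_1$ satisfies $\bar w\gamma\beta=0$, which means that $\gamma\beta$ vanishes on $\Sigma$. By (P3), $\gamma\cB_1\subseteq\cE$. Part (ii) now gives $\dim\cB_1-e\le2s$, and \eqref{eq:general} follows.

Suppose that $Z_K$ does not satisfy $(h,I)$. By \eqref{eq:dual}, there is a vector $\eta_0\in\Span\{y_g:g\notin I\}$ that agrees with $y_h$ on the support of $x$. Thus $x(y_h-\eta_0)=0$, while $\dim x\cB=M$ by (P1). By \eqref{eq:general},
\[
\dim(y_h-\eta_0)\cW\le4s .
\]
By (P1), the $M$ vectors $v_\nu\eta_0$ with $\nu\in L$ lie in $\cS_K$, which has dimension $s$. The linear relations among them form a space of dimension at least $M-s$, so some relation has at least $M-s$ nonzero coefficients. It gives a vector $\gamma=\sum_{\nu\in L}\tau_\nu v_\nu$ with $\gamma\eta_0=0$, and $\dim\gamma\cB\ge M-s$ by (P1). By \eqref{eq:general},
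\[
\dim\eta_0\cW\le5s .
\]
The lemma follows, since $y_h\cW\subseteq(y_h-\eta_0)\cW+\eta_0\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
Suppose that $Z_K$ does not satisfy $(h,I)$. By Lemma~\ref{lem:violated}, the subspace
\[
\cW'=\{w\in\cW:y_hw=0\}
\]
has codimension $q\le9s$. Take $\Sigma$ and $\bar w$ as in Lemma~\ref{lem:support}, and put $\mathcal P=\cW'(\cB+\cY')$.

Let $n_h$ be the number of $\mu\in N$ with $h\in I(\mu)$. Let $\cS^+$ be the orthogonal complement of the left vectors that are not of the form $u_{\mu h}$. It has dimension $M+s+n_h$. It contains $\mathcal P$ by (P2) and (P3), and it contains the $n_h$ independent vectors $v_\mu y_h$ with $h\in I(\mu)$ by (P1). These $n_h$ vectors vanish on $\Sigma$, because $y_h$ does, whereas $\mathcal P$ is supported on $\Sigma$. Hence $\dim\mathcal P\le M+s$. By Lemma~\ref{lem:support}(i),
\[
\dim\big(\mathcal P/\bar w\cB\big)\le 2s+2q\le20s .
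\]

This bound has two consequences. First, $\dim(\mathcal P/\cW'\cB)\le20s$. Second, the subspace
\[
\cY''=\{\eta\in\cY':\bar w\eta\in\bar w\cB\}
\]
has codimension at most $20s$ in $\cY'$. Every element of $\cY''$ agrees on $\Sigma$ with an element of $\cB$, so $\cW'\cY''\subseteq\cW'\cB$. Multiplication therefore defines a linear map
\[
\cW'\longrightarrow\operatorname{Hom}\big(\cY'/\cY'',\ \mathcal P/\cW'\cB\big).
\]
This map is injective. Indeed, if $w$ is in its kernel, then $wy'_\nu\in\cW'\cB\subseteq\cS$ for every $\nu\in L$. Then $\langle u_{\nu h},y'_\nu,w\rangle=0$ for every $\nu\in L$, and $w=0$ by (P4). It follows that
\[
M-9s\le\dim\cW'\le400s^2,
\]
which contradicts the assumption on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $Z$ be feasible of dimension $\rho=\minrank_\F(H)$. By \eqref{eq:dual}, its coordinate functionals $\eps_g\in Z^*\cong\F^\rho$ satisfy the hypothesis of Lemma~\ref{lem:upper}. So an optimal scheme has length $r_0+s$ with $s\le\rho\le|G|$. Lemma~\ref{lem:slack} and Theorem~\ref{thm:feasible} apply to this scheme and give $\rho\le\dim Z_K\le s$.
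\end{proof}

\subsection{Encoding Polynomial Equations}\label{sec:equations}
Let $\Phi$ be a system of polynomial equations with integer coefficients. Move negative terms to the other side, build the constants by doubling and adding $1$, and give a name to every intermediate value. In polynomial time this rewrites $\Phi$ as a system in variables $\xi_0,\dots,\xi_n$ that consists of $\xi_0=0$, $\xi_1=1$, and equations of the forms
\[
\xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l .
\]
Solvability is preserved over every ring, so we assume that $\Phi$ has this form.

Let $G$ consist of the symbols $X,Y,D$ and $P_{ij}$ for $0\le i,j\le n$. They are meant to represent the points
\begin{equation}\label{eq:points}
X=(1,0,0),\qquad Y=(0,1,0),\qquad D=(1,1,0),\qquad P_{ij}=(\xi_i,\xi_j,1)
\end{equation}
of the projective plane. In view of \eqref{eq:dual}, we write $h\notin\langle J\rangle$ for the constraint $(h,G\setminus J)$. The system $H_\Phi$ consists of the constraints in the following table.

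\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
 & Constraint & Range & Linear form\\ \hline
1 & $X\notin\langle Y,P_{i0},\dots,P_{in}\rangle$ & all $i$ & $(1,0,-\xi_i)$\\
2 & $Y\notin\langle X,P_{0j},\dots,P_{nj}\rangle$ & all $j$ & $(0,1,-\xi_j)$\\
3 & $P_{ij}\notin\langle X,Y,D\rangle$ & all $i,j$ & $(0,0,1)$\\
4 & $D\notin\langle X\rangle$ & & $(0,1,0)$\\
5 & $D\notin\langle Y\rangle$ & & $(1,0,0)$\\
6 & $X\notin\langle D,P_{00},P_{11},\dots,P_{nn}\rangle$ & & $(1,-1,0)$\\
7 & $P_{11}\notin\langle Y,P_{00}\rangle$ & & $(1,0,0)$\\
8 & $X\notin\langle D,P_{0j},P_{il}\rangle$ & each $\xi_i+\xi_j=\xi_l$ & $(1,-1,\xi_j)$\\
9 & $Y\notin\langle P_{00},P_{1j},P_{il}\rangle$ & each $\xi_i\xi_j=\xi_l$ & $(-\xi_j,1,0)$\\ \hline
\end{tabular}
\end{center}

If $\xi$ solves $\Phi$ in a ring $R$, then the vectors \eqref{eq:points} and the forms in the last column satisfy the hypothesis of Lemma~\ref{lem:upper} with $\rho=3$. The next lemma is a converse over fields.

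\begin{lemma}\label{lem:staudt}
Every feasible subspace $Z\subseteq\F^G$ for $H_\Phi$ has dimension at least $3$. If $\dim Z=3$, then there are a solution $\xi=\xi(Z)$ of $\Phi$ in $\F$ and coordinates on $Z^*$ in which the $\eps_g$ are nonzero multiples of the vectors \eqref{eq:points}. Moreover,
\begin{equation}\label{eq:cross}
\xi_i=\frac{[Y,P_{00},P_{i0}]\,[X,Y,P_{10}]}{[Y,P_{00},P_{10}]\,[X,Y,P_{i0}]},
\end{equation}
where $[g,g',g'']=\det(\eps_g,\eps_{g'},\eps_{g''})$ in any basis of $Z^*$, and the denominator is nonzero.
\end{lemma}
\begin{proof}
Write $g$ for $\eps_g$. By rows 1--3, the vectors $X,Y,P_{00}$ are independent, so $\dim Z\ge3$.

Suppose that $\dim Z=3$. Then every span in the table has dimension at most $2$. By rows 3--5, there are coordinates in which, up to nonzero scalars, $X,Y,D$ are as in \eqref{eq:points} and $P_{ij}=(\alpha_{ij},\beta_{ij},1)$ with $\alpha_{00}=\beta_{00}=0$. By row 1, $\alpha_{ij}=\alpha_i$ depends only on $i$. By row 2, $\beta_{ij}=\beta_j$ depends only on $j$. Row 6 gives $\alpha_i=\beta_i$, and row 7 gives $\alpha_1\ne0$. Dividing the first two coordinates by $\alpha_1$, we obtain \eqref{eq:points} with $\xi_0=0$ and $\xi_1=1$.

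Row 8 places $P_{il}$ in the span of $D$ and $P_{0j}$, so $\xi_l-\xi_j=\xi_i$. Row 9 places $P_{il}$ in the span of $P_{00}$ and $P_{1j}$, so $\xi_l=\xi_i\xi_j$. Finally, the fraction in \eqref{eq:cross} is invariant under changes of basis and under rescaling the vectors. For the vectors \eqref{eq:points}, its numerator is $\xi_i$ and its denominator is $1$.
\end{proof}

Algorithm~\ref{alg} collects the steps of the reduction. It runs in polynomial time.

\begin{algorithm}[ht!]
\caption{From polynomial equations to a partial matrix product}\label{alg}
\textbf{Input:} A system $\Phi$ of polynomial equations with integer coefficients.
\begin{enumerate}
\item Rewrite $\Phi$ using single additions and multiplications.
\item Form the constraint system $H_\Phi$.
\item Set $M=400\cdot3^2+9\cdot3+1=3628$.
\item Output the pattern $\Pi=\Pi(H_\Phi,M)$ and the integer $r=r_0+3$.
\end{enumerate}
\end{algorithm}

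\begin{proof}[Proof of Theorem~\ref{thm:main} for fields]
If $\Phi$ has a solution in $\F$, then $\rank_\F(\Pi)\le r_0+3$ by Lemma~\ref{lem:upper}. Conversely, take a scheme over $\F$ of length $r_0+s$ with $s\le3$. By Lemma~\ref{lem:slack} and Theorem~\ref{thm:feasible}, $Z_K$ is feasible and has dimension at most $s$. By Lemma~\ref{lem:staudt}, $s=\dim Z_K=3$, and $\xi(Z_K)$ solves $\Phi$.
\end{proof}

\subsection{Integer Algorithms}\label{sec:int}
A scheme over an integral domain $R$ is also a scheme over its fraction field, so it yields a solution of $\Phi$ in that field. To show that this solution has no denominators, we first prove that it does not depend on $K$.

\begin{lemma}\label{lem:rigid}
Let $Z,Z'$ be feasible subspaces of dimension $3$ for $H_\Phi$. If $\dim(Z+Z')\le4$, then $\xi(Z)=\xi(Z')$.
\end{lemma}
\begin{proof}
Choose a two-dimensional subspace $Z_0\subseteq Z\cap Z'$. The restriction maps $Z^*\to Z_0^*$ and $Z'^*\to Z_0^*$ are projections of two projective planes from points $o$ and $o'$. For each $g\in G$, they send the two points labeled $g$ to the same image.

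Fix $i$. In each plane, consider the five lines that carry the quadruples
\[
(X,P_{0j},P_{1j},P_{ij}),\quad (Y,P_{j0},P_{j1},P_{ji})\quad(j=0,1),\qquad (D,P_{00},P_{11},P_{ii}).
\]
By \eqref{eq:points}, each quadruple is projectively equivalent to $(\infty,0,1,\xi_i)$. The points $P_{00}$ and $P_{11}$ lie on three of the five lines, and every other point of the plane lies on at most two.

The center $o$ equals $P_{00}$ exactly when the coordinate $P_{00}$ vanishes on $Z_0$, and the same holds for $o'$. This is also true of $P_{11}$. So either $o$ and $o'$ lie on the same three lines, or each lies on at most two. In both cases, one of the five lines avoids the center in both planes. The two projections are injective on this line, so its two quadruples are projectively equivalent. Hence $\xi_i(Z)=\xi_i(Z')$.
\end{proof}

\begin{lemma}\label{lem:canonical}
Let $\Pi$ be the output of Algorithm~\ref{alg}, and fix a scheme of length $r_0+3$ for $\Pi$ over a field. Then $\xi(Z_K)$ is the same for all information sets $K$ of $\cC$.
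\end{lemma}
\begin{proof}
We may assume that the field is infinite. It suffices to compare information sets $K$ and $K'$ that differ in one element. Let $x,x'\in c_{00}+\cC$ be the corresponding vectors. Choose $\theta$ so that the support of $\tilde x=\theta x+(1-\theta)x'$ is the union of their supports. The matrix $(\tilde x(t)y_g(t))_{t,g}$ then has row space $Z_K+Z_{K'}$. Its columns are orthogonal to $\cA$ and vanish on $K\cap K'$. The space of all such vectors has dimension at most $\dim\cS_K+1=4$. Now apply Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be an integral domain with fraction field $\F$. By the case of fields, $\rank_R(\Pi)\ge\rank_\F(\Pi)\ge r$. If $\Phi$ has a solution in $R$, then equality holds by Lemma~\ref{lem:upper}.

Conversely, take a scheme of length $r$ over $R$. Let $\xi$ be the solution in $\F$ given by Lemma~\ref{lem:canonical}, and let $\mathfrak m$ be a maximal ideal of $R$. Reduce the scheme modulo $\mathfrak m$, and choose the information set $K$ for the reduced scheme. The corresponding $k\times k$ minor of $W$ is a unit in the localization $R_{\mathfrak m}$. So $K$ is also an information set over $\F$, the vector $x$ has entries in $R_{\mathfrak m}$, and its reduction is the vector $x$ of the reduced scheme.

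By the case of fields, the subspace that $K$ defines for the reduced scheme is feasible and has dimension $3$. Choose three indices $t$ such that $x(t)$ is a unit and the rows $(y_g(t))_g$ reduce to a basis of this subspace. These rows lie in $Z_K$ and are independent, so they are a basis of $Z_K$.

Evaluate \eqref{eq:cross} using this basis. All the determinants lie in $R$. By Lemma~\ref{lem:staudt} over $R/\mathfrak m$, the denominator is not in $\mathfrak m$. Thus every $\xi_i$ lies in $R_{\mathfrak m}$. Since $\xi$ does not depend on $\mathfrak m$, every $\xi_i$ lies in $\bigcap_{\mathfrak m}R_{\mathfrak m}=R$.
\end{proof}

\section{Applications}\label{sec:app}
We first apply Theorem~\ref{thm:main} to a single irreducible polynomial.

\begin{corollary}\label{cor:field}
For every number field $\K$ there is a pattern $\Pi$ such that, for every field $\F$ of characteristic $0$,
\[
\rank_\F(\Pi)\ge\rank_\C(\Pi),\quad\text{with equality if and only if $\K$ embeds in $\F$.}
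\]
In particular, the coefficients of any optimal complex scheme for $\Pi$ generate a field that contains a copy of $\K$.
\end{corollary}
\begin{proof}
Let $\Phi$ be the minimal polynomial of a primitive element of $\K$, with denominators cleared. It has a root in $\C$, and it has a root in $\F$ exactly when $\K$ embeds in $\F$.
\end{proof}

The table lists some instances of Theorem~\ref{thm:main}. Its first three rows correspond to the three kinds of obstruction that \cite{MSY} found for individual orbits. Here the obstruction applies to every scheme of length $r$ for the pattern.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Equation & Length $r$ is attained over & Non-existence\\ \hline
$\xi^2=-1$ & $\Z[i]$ & $\R$\\ \hline
$\xi^2=161$ & $\Z[\sqrt{161}]$ & $\Q$\\ \hline
$2\xi=1$ & $\Z[1/2]$ & $\Z$\\ \hline
$\xi^3=2$ & $\Z[\sqrt[3]{2}]$ & all towers of quadratic extensions of $\Q$\\ \hline
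\end{tabular}
\end{center}

For the first row, Algorithm~\ref{alg} can use the equations $\xi_2\xi_2=\xi_3$ and $\xi_3+\xi_1=\xi_0$. Then $|G|=19$ and there are $30$ constraints. The result is a partial product of a $108841\times108859$ matrix by a $108859\times108841$ matrix. We have not tried to reduce these dimensions.

The saving from complex coefficients is not bounded by a constant.

\begin{corollary}
For every $d\ge1$ there is a pattern $\Pi$ with $\rank_\R(\Pi)\ge\rank_{\Q[i]}(\Pi)+d$.
\end{corollary}
\begin{proof}
Let $\Phi$ be $\xi^2+1=0$. By Section~\ref{sec:equations}, $H_\Phi$ has minrank $3$ over $\Q[i]$ and at least $4$ over $\R$. Let $H$ consist of $d$ copies of $H_\Phi$ on disjoint ground sets, where each set $I$ stays inside its own copy. Vectors that witness constraints of different copies have disjoint supports, so $\minrank_\F(H)=d\cdot\minrank_\F(H_\Phi)$. Now apply Theorem~\ref{thm:formula}.
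\end{proof}

Finally, we determine how hard it is to decide whether a scheme of a given length exists.

\begin{corollary}
Fix an integral domain $R$. Deciding whether $\rank_R(\Pi)\le r$, given $\Pi$ and $r$, is polynomial-time equivalent to deciding whether a system of polynomial equations with integer coefficients has a solution in $R$. In particular, the problem is NP-complete over each finite field, $\exists\R$-complete over $\R$, and undecidable over $\Z$.
\end{corollary}
\begin{proof}
One reduction is Theorem~\ref{thm:main}. For the other, the answer is yes if $r$ is at least the length of the classical algorithm. Otherwise, the Brent equations form a system of polynomial size. Undecidability over $\Z$ follows from Matiyasevich's theorem that no algorithm decides whether a polynomial equation with integer coefficients has an integer solution~\cite{Matiyasevich}.
\end{proof}

\section{Open Problems}
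\begin{enumerate}
\item Is there a full format $\langle m,n,p\rangle$ whose rank over $\R$ or $\Q$ exceeds its rank over $\C$? Our proof needs zeros in both factors. The product of a sparse matrix by a full matrix is a natural next case.
\item Our gap between the real and complex ranks is unbounded, but it is a small fraction of the rank. How large can the ratio $\rank_\R(\Pi)/\rank_\C(\Pi)$ be, and what is the smallest pattern for which it exceeds $1$?
\item Can the real and complex border ranks of a partial matrix product differ? The supports and information sets used in Section~\ref{sec:feasible} do not behave well under limits.
\end{enumerate}

\end{document}
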